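# Ergodicity of Interpolating MCMC Chains: A Sharp Threshold Set by the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillai and Smith study subsampling MCMC through interpolating Metropolis chains, whose targets give $N$ observations the weight of $n$. Their bias-variance tradeoff assumes that these chains mix about as fast as the full-data chain. We determine how much of this follows from a bound $T$ on the full-data relaxation time, for Gaussian random-walk Metropolis in fixed dimension with an arbitrary likelihood. For log-Lipschitz priors and large $T$, we give nearly matching upper and lower bounds in terms of a Legendre transform of the prior. For the standard Laplace prior, step size $N^{-1/2}$ and $1\ll T\ll N$, there is a threshold at $n\sim\sqrt{NT/8}$. Above it the loss is polynomial. Below it, in dimension at least two, the set of $n$ without a spectral gap can be prescribed arbitrarily. For prior-reversible proposals and bounded likelihoods on general spaces, we characterize up to constants how the gap can vary with the temperature.

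## 1. Introduction

A Metropolis chain that reads a few observations per step is usually far from the chain that reads all $N$, so perturbation bounds cannot compare the two directly. Pillai and Smith [PS] get around this with *interpolating chains*. These are exact Metropolis chains for the flattened posteriors
$$\pi^{(n)}\propto p^{1-n/N}\pi^{n/N},\qquad 1\le n\le N,\tag{1.1}$$
where $p$ is the prior and $\pi$ is the posterior.

Their main result [PS, Theorem 4] assumes that every interpolating chain mixes within a constant factor of the full-data chain. They support this assumption when the targets are log-concave and converge after rescaling [PS, Corollary 5]. We ask what remains if one knows only that the full-data chain mixes well.

### 1.1. Our Contribution

We study Gaussian random-walk Metropolis on $\mathbb R^d$. Its mixing time is infinite when the target has unbounded support, so we use the relaxation time. There are three results.

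The first (Theorem 1) bounds the worst-case relaxation time of an interpolating chain. The upper bound holds for every positive prior and every likelihood. For log-Lipschitz priors and steps no longer than the inverse Lipschitz constant, a lower bound matches it up to polynomial factors and a factor $1\pm\epsilon$ in one parameter.

The second (Theorem 2) describes which interpolating chains can lose their spectral gap, for radial priors whose log-density has a limiting slope. If the slope is zero, none can. If it is finite and nonzero, there is a threshold of order $\sqrt N$ under the usual step size. For a Gaussian prior and $d\ge2$, the chains without a gap can be indexed by any subset of $\{1,\dots,N-1\}$.

The third (Theorem 5) is dimension-free. For prior-reversible proposals and bounded likelihoods, the square root of the gap is Lipschitz in the logarithm of the temperature. Up to constants, every bounded Lipschitz profile occurs.

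### 1.2. Guide to the Paper

Section 2 fixes notation and Section 3 states the main bounds. Section 4 applies them to the tradeoff of [PS]. Section 5 contains the dimension-free result and some open questions. The longer proofs are in Appendix A.

### 1.3. Related Literature

The standard general comparison is that of Holley and Stroock [HS]. For (1.1) it loses a factor exponential in $N-n$, and it gives nothing if the log-likelihood is unbounded. The gap estimates of [ALPW] cover smooth, strongly log-concave targets.

It is known that tempering can hurt; see [BR] for the Potts model. The closest work is by Chehab, Korba, Stromme and Vacher [CKSV, Section 4.1], who ask how functional inequalities along the path (1.1) depend on its endpoints. For the Langevin diffusion on $\mathbb R$ with Gaussian $p$, they construct a target with log-Sobolev constant $O(m^5)$ whose intermediate distributions have Poincaré constant at least $e^{cm^2}$. We address the worst-case form of their question for the Metropolis spectral gap. Relative to their example, we add an upper bound for all targets, the location of the threshold, and complete loss of the gap at prescribed temperatures.

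Several tools are borrowed. Our upper bound combines Davies's exponential weights [Da] with a decomposition into cubes and interpolation, as in work on the $L^p$-independence of spectra [St]. The constant $\sqrt8$ corresponds to the sharp rate of exponential integrability under a Poincaré inequality [BL]. The Lyapunov function $\pi^{-1/2}$ comes from [RT, JH], and we pass from drift to a Poincaré inequality as in [BBCG]. The square-root comparison in Theorem 5 is related to Hellinger perturbation bounds for quantum walks [OLMW].

## 2. Notation

Let $q_s$ be the density of $\mathcal N(0,s^2I_d)$, let $q=q_1$, and let $Z\sim q$. For an integrable, possibly unnormalized density $\rho$, the Metropolis chain with step size $s$ has Dirichlet form
$$\mathcal E_{\rho,s}(f)=\frac12\iint (f(x)-f(y))^2\,(\rho(x)\wedge\rho(y))\,q_s(x-y)\,dx\,dy .$$
Its *relaxation time* $t_{\rm rel}(\rho,s)$ is the least $T\le\infty$ such that
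$$\inf_{m\in\mathbb R}\int(f-m)^2\rho\le T\,\mathcal E_{\rho,s}(f)\qquad\text{for all }f\in L^2(\rho).$$
This is the inverse spectral gap. For these chains, finiteness is equivalent to almost-everywhere geometric ergodicity [RR].

The prior $p$ is a positive probability density on $\mathbb R^d$. For $0<\beta<1$ and step sizes $\sigma\le s$, the worst case over all likelihoods is
$$\mathcal T=\sup\big\{t_{\rm rel}(p^{1-\beta}\pi^\beta,s)\ :\ \pi\text{ a probability density with }t_{\rm rel}(\pi,\sigma)\le T\big\}.$$
Equation (1.1) corresponds to $\beta=n/N$. Finally, set
$$\kappa=\frac1\sigma\sqrt{\frac8T},\qquad G(k)=\sup_{x,y}\Big\{(1-\beta)\log\frac{p(x)}{p(y)}-\beta k|x-y|\Big\}\in[0,\infty].$$
Thus $G$ is a Legendre transform of the modulus of continuity of $\log p$.

Throughout, $\epsilon\in(0,1)$ is fixed. Unless stated otherwise, $C$ and $T_0$ depend only on $d$ and $\epsilon$.

## 3. Technical Results

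### 3.1. Worst-Case Relaxation Times

**Theorem 1 (Cost of Interpolation).** *Let $d\ge1$, $T\ge T_0$, $0<\beta<1$ and $0<\sigma\le s$.*

*(a) For every positive prior,*
$$\mathcal T\le C\,(s/\sigma)^d\,(T/\beta)^{d+3}\,e^{G((1-\epsilon)\kappa)} .$$

*(b) If $\log p$ is $\Lambda$-Lipschitz and $s\le1/\Lambda$, then*
$$\mathcal T\ge C^{-1}T^{-C}\min\Big(\frac1\beta,\frac1{\Lambda\sigma}\Big)^{d}\,e^{G((1+\epsilon)\kappa)} .$$

**Remark 3.1.** Informally, a relaxation time of at most $T$ forces $\log\pi$ to rise at average rate at least $\kappa$ along the chain's routes to its bulk. Interpolation reduces this rate to $\beta\kappa$ and adds $(1-\beta)\log p$. The highest barrier that this can create is $G(\kappa)$.

### 3.2. Which Chains Are Geometrically Ergodic

**Theorem 2 (Threshold for a Spectral Gap).** *Let $p(x)=e^{-U(|x|)}$, where $U\in C^1[0,\infty)$ and $U'(r)\to\Lambda\in[0,\infty]$ as $r\to\infty$. Let $T\ge T_0$, $\sigma>0$ and*
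$$b_n=\Big(\frac Nn-1\Big)\frac\Lambda\kappa,\qquad1\le n<N .$$

*(a) If $t_{\rm rel}(\pi,\sigma)\le T$ and $b_n<1-\epsilon$, then $t_{\rm rel}(\pi^{(n)},s)<\infty$ for all $s\ge\sigma$.*

*(b) Let $d\ge2$ and let $S$ be any subset of $\{n:b_n>1+\epsilon\}$. There is a posterior with $t_{\rm rel}(\pi,\sigma)\le T$ such that, for all $1\le n\le N$ and $s>0$,*
$$t_{\rm rel}(\pi^{(n)},s)=\infty\iff n\in S .$$
*For $n\in S$, no other symmetric random-walk proposal gives a spectral gap either.*

## 4. Applications to the Bias-Variance Tradeoff

We now use the usual step sizes $\sigma=N^{-1/2}$ and $s=n^{-1/2}$, with $\beta=n/N$. Put
$$n_*=\sqrt{NT/8},\qquad\text{so that}\qquad\beta\kappa=n/n_* .$$

**Corollary 3 (Four Priors).** *Let $T_0\le T\le N$ and $1\le n<N$.*

1. *For a fixed Student prior, $\mathcal T$ is at most polynomial in $N$.*
2. *Let $p\propto\exp(-(1+|x|)^a)$ with $0<a<1$. If $T\to\infty$ and $n\le N^{1/2-\delta}$ for a fixed $\delta>0$, then*
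$$\log\mathcal T\sim(1-a)\,(a\,n_*/n)^{a/(1-a)} .$$
3. *Let $p\propto e^{-|x|}$. If $(1-n/N)\,n_*/n\le1-\epsilon$, then $\mathcal T\le CT^{d+3}(N/n)^{3d/2+3}$. If $(1-n/N)\,n_*/n>1+\epsilon$, then $\mathcal T=\infty$.*
4. *For the standard Gaussian prior and $d\ge2$, $\mathcal T=\infty$, even when $n=N-1$.*

*Proof.* Let $\omega(r)=\sup_{|x-y|\le r}\log(p(x)/p(y))$. In the first three cases $\omega(r)$ is $O(\log(2+r))$, $(1+r)^a-1$ and $r$, respectively. Maximize $(1-\beta)\omega(r)-(1\pm\epsilon)rn/n_*$ and apply Theorem 1. In the second case the maximum is at least a positive power of $N$, so the polynomial factors are negligible, and we let $\epsilon\to0$. The last case is Theorem 2(b) with $\Lambda=\infty$. ∎

Since $G\ge0$, Theorem 1(b) also shows that a polynomial loss is unavoidable above the threshold.

**Corollary 4 (No Constant-Factor Comparison).** *If $\log p$ is $1$-Lipschitz and $T\ge T_0$, then $\mathcal T\ge C^{-1}T^{-C}\min(N/n,\sqrt N)^d$.*

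**Remark 4.1.** With a budget of $M$ likelihood evaluations, [PS, Theorem 4] chooses $n\le\lceil\sqrt M\rceil$. A budget $M=o(N)$ therefore gives $n=o(n_*)$. So the large-data regime that motivates interpolating chains lies below the threshold. There, for the last three priors in Corollary 3, a fast full-data chain does not guarantee even a polynomial relaxation time. This does not contradict [PS]. It shows that a further assumption on the likelihood, such as theirs, is needed.

## 5. Other Analyses and Future Work

### 5.1. Dimension-Free Bounds

Now let $p$ be a probability measure on any space, and let the proposal $L$ be reversible with respect to $p$. For a finite measurable function $V\ge0$, let $\gamma(\beta)$ be the spectral gap of the Metropolis chain with proposal $L$ and target proportional to $e^{-\beta V}p$.

**Theorem 5 (All Gap Profiles).** *(a) For all $\beta,\beta'>0$,*
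$$\big|\sqrt{\gamma(\beta)}-\sqrt{\gamma(\beta')}\big|\le e^{-1}\,|\log(\beta/\beta')| .$$

*(b) For every $1$-Lipschitz $F:\mathbb R\to[0,1]$, there are $p,L,V$ on a countable space such that*
$$C^{-1}F(\log\beta)^2\le\gamma(\beta)\le CF(\log\beta)^2\qquad\text{for all }\beta>0,$$
*where $C$ is an absolute constant.*

In particular, the possible sets $\{\beta:\gamma(\beta)>0\}$ are exactly the open subsets of $(0,\infty)$.

### 5.2. Limits of the Analysis

Our Euclidean examples are worst-case likelihoods and are not smooth. The polynomial factors in the two parts of Theorem 1 do not match.

**Remark 5.1 (Open Questions).** What is the exact threshold in Theorem 2 for fixed $T$? Can part (b) occur for smooth, well-specified models with random data?

## Appendix A: Proofs of Technical Results

### A.1. Proof of Theorem 1(a)

We use the Stein–Weiss theorem [SW] in the following form. If a linear map has norm at most $M_i$ from $L^2(v_i)$ to $L^2(w_i)$ for $i=0,1$, where $v_i,w_i$ are positive weights, then it has norm at most $M_0^{1-\beta}M_1^\beta$ from $L^2(v_0^{1-\beta}v_1^\beta)$ to $L^2(w_0^{1-\beta}w_1^\beta)$.

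The plan is to take the electrical flows of the full-data chain and bound their energy in the interpolating chain.

Rescale so that $\sigma=1$. Since $q_s\ge s^{-d}q$ for $s\ge1$, we may take $s=1$. Write $\mathcal E=\mathcal E_{\pi,1}$ and $c(x,y)=\pi(x)\wedge\pi(y)$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Set
$$k=(1-\epsilon)\sqrt{8/T},\qquad\lambda=(1-\epsilon/2)\sqrt{2/T}\le1 .$$
We may assume $G(k)<\infty$, so $p$ is locally bounded above and away from zero.

Fix a bounded set $D$ with $\pi(D)\le1/2$ on which $\pi$ is bounded above and away from zero. If $f$ vanishes off $D$, then $\pi(f)^2\le\|f\|^2/2$, and so
$$\pi(f)^2\le\operatorname{Var}_\pi f\le T\mathcal E(f),\qquad\|f\|^2\le2T\mathcal E(f).\tag{A.1}$$

**Lemma A.1 (Exponential Weights).** *For every unit vector $e$ there are a number $m$ and a function $w$ with the following properties. The function $\log w$ is $\lambda$-Lipschitz, $|\log w(x)-\lambda(e\cdot x-m)|\le C$, and*
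$$\mathcal E(w^2u,u)\ge\tfrac\epsilon4\,\mathcal E(wu)$$
*for all $u\in L^2(\pi)$ vanishing off $D$.*

*Proof.* Applying the Poincaré inequality to truncations of $e\cdot x$ gives $\operatorname{Var}_\pi(e\cdot x)\le T/2$. Let $m$ be the mean of $e\cdot x$, and let $r=K\sqrt T$ with $K=K(\epsilon)$ large. The slab $\Sigma=\{|e\cdot x-m|\le r\}$ satisfies $\pi(\Sigma^c)\le K^{-2}$. Define
$$\phi(x)=\operatorname{sign}(e\cdot x-m)\,(|e\cdot x-m|-2r)_+,\qquad w=e^{\lambda\phi}.$$
The first two properties hold because $\lambda r\le2K$.

Put $f=wu$. Expanding both sides gives
$$\mathcal E(w^2u,u)=\mathcal E(f)-\iint\big(\cosh(\lambda\phi(x)-\lambda\phi(y))-1\big)f(x)f(y)\,c\,q .$$
The double integral is at most $\int f^2\chi\,\pi$, where $\chi(x)=\mathbb E\cosh(\lambda\phi(x+Z)-\lambda\phi(x))-1$.

For $T\ge T_0$ we have $\chi\le e^{\lambda^2/2}-1\le(1-\epsilon/2)/T$ everywhere. On $\Sigma$, only steps with $|e\cdot Z|>r$ contribute, so for large $K$,
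$$\chi\le\lambda^2\,\mathbb E\big[Z_1^2e^{|Z_1|};|Z_1|>K\big]\le\frac{\epsilon}{16T}.$$
By (A.1),
$$\|f1_{\Sigma^c}\|\le(\operatorname{Var}_\pi f)^{1/2}+|\pi(f)|/K\le(1+1/K)\sqrt{T\mathcal E(f)}.$$
Hence $\int f^2\chi\,\pi\le[(1-\epsilon/2)(1+1/K)^2+\epsilon/8]\,\mathcal E(f)$. For large $K$ this is at most $(1-\epsilon/4)\mathcal E(f)$. ∎

Let $P$ be the full-data kernel killed on leaving $D$. Given $\nu\in L^2(D)$, define
$$u_t=e^{-t(I-P)}(\nu/\pi),\qquad v=\int_a^bu_t\,dt,\qquad J_{a,b}\nu(x,y)=c(x,y)\,(v(x)-v(y)),$$
with functions extended by zero off $D$. Then $(I-P)v=u_a-u_b$. By (A.1), $u_t$ decays exponentially, so $J=J_{0,\infty}$ is well defined and
$$\int f\nu=\frac12\iint(f(x)-f(y))\,J\nu(x,y)\,q(x-y)\,dx\,dy\tag{A.2}$$
for $f$ vanishing off $D$.

Tile $\mathbb R^d$ by the cubes $B_i=\ell(i+[0,1)^d)$, $i\in\mathbb Z^d$, where $\ell=\sqrt T/\beta$. For $0\le\alpha\le1$ define
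$$[\nu]_\alpha^2=\int_D\nu^2\pi^{-\alpha},\qquad[\Theta]_{\alpha,j}^2=\iint_{x\in B_j,\ c>0}\Theta(x,y)^2\,c^{-\alpha}\,q .$$

**Lemma A.2 (Decay of Flows).** *If $\nu$ vanishes off $B_i\cap D$, then*
$$[J\nu]_{\beta,j}\le C(T/\beta)^{(d+3)/2}\,e^{-\lambda\sqrt T|i-j|}\,[\nu]_\beta .$$

*Proof. The case $\alpha=1$.* By Lemma A.1 and (A.1),
$$\frac d{dt}\|wu_t\|^2=-2\mathcal E(w^2u_t,u_t)\le-\frac{\epsilon}{4T}\|wu_t\|^2 .$$
Therefore
$$\tfrac\epsilon4\mathcal E(wv)\le\langle wv,w(u_a-u_b)\rangle_\pi\le\sqrt{2T\mathcal E(wv)}\cdot2e^{-\epsilon a/(8T)}\|wu_0\| ,$$
which gives $\mathcal E(wv)\le CTe^{-\epsilon a/(4T)}\|wu_0\|^2$. Next, write
$$w(x)(v(x)-v(y))=(wv)(x)-(wv)(y)+\Big(1-\frac{w(x)}{w(y)}\Big)(wv)(y).$$
Since $|1-w(x)/w(y)|\le\lambda|x-y|e^{|x-y|}$, we obtain
$$\iint w(x)^2(v(x)-v(y))^2c\,q\le4\mathcal E(wv)+C\lambda^2\|wv\|^2\le C\mathcal E(wv).$$
Take $e$ in the direction of $j-i$, or arbitrary if $i=j$. Then
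$$[J_{a,b}\nu]_{1,j}^2\le CT\exp\Big(-\frac{\epsilon a}{4T}-2\lambda\ell\big(|i-j|-\sqrt d\big)\Big)[\nu]_1^2 .\tag{A.3}$$

*The case $\alpha=0$.* For $\nu\ge0$, the function $\nu_t=\pi u_t$ is the Lebesgue density of the killed continuous-time chain started from $\nu$. Its mass is at most $\int\nu$, and jumps have density at most $q\le1$. Hence $\nu_t\le\nu+t\int\nu$. Using this twice,
$$\int\nu_t^2\le\int\nu_t\nu+t\Big(\int\nu\Big)^2\le\int\nu^2+2t\Big(\int\nu\Big)^2\le(1+2t\ell^d)\,[\nu]_0^2 .$$
The final bound extends to signed $\nu$ by comparison with $|\nu|$. Since $|J_{a,b}\nu(x,y)|\le\int_a^b(|\nu_t(x)|+|\nu_t(y)|)\,dt$, for $b\ge1$ we get
$$[J_{a,b}\nu]_{0,j}^2\le Cb^3\ell^d\,[\nu]_0^2 .\tag{A.4}$$

*Interpolation.* Apply the Stein–Weiss theorem to (A.3) and (A.4), with $a=hT/\beta$ and $b=(h+1)T/\beta$ for an integer $h\ge0$. As $\beta\lambda\ell=\lambda\sqrt T\le\sqrt2$, this yields
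$$[J_{a,b}\nu]_{\beta,j}^2\le C(h+1)^3e^{-\epsilon h/4}\,(T/\beta)^{d+3}\,e^{-2\lambda\sqrt T|i-j|}\,[\nu]_\beta^2 .$$
Take square roots and sum over $h$. ∎

*Proof of Theorem 1(a).* Let $\rho=p^{1-\beta}\pi^\beta$, which is integrable by Hölder's inequality. Let $c_\rho(x,y)=\rho(x)\wedge\rho(y)$. We have $c_\rho\ge(p(x)\wedge p(y))^{1-\beta}c^\beta$, so by symmetry
$$\frac12\iint_{c>0}\frac{(J\nu)^2}{c_\rho}\,q\le\sum_j\Big(\sup_{B_j}p^{\beta-1}\Big)[J\nu]_{\beta,j}^2 .\tag{A.5}$$
The definition of $G$ gives
$$\sup_{B_j}p^{\beta-1}\cdot\sup_{B_i}p^{1-\beta}\le Ce^{G(k)+k\sqrt T|i-j|}.$$
Split $\nu$ over the cubes and put $z_i^2=\int_{B_i\cap D}\nu^2/\rho$. Note that $(\lambda-k/2)\sqrt T=\epsilon/\sqrt2$. By Lemma A.2 and Young's convolution inequality, (A.5) is at most
$$C(T/\beta)^{d+3}e^{G(k)}\sum_j\Big(\sum_ie^{-\epsilon|i-j|/\sqrt2}z_i\Big)^2\le T'\int_D\frac{\nu^2}\rho,$$
where $T'=C(T/\beta)^{d+3}e^{G(k)}$.

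For bounded $f$ vanishing off $D$, take $\nu=f\rho$ in (A.2). The Cauchy–Schwarz inequality then gives
$$\int f^2\rho\le T'\mathcal E_{\rho,1}(f).$$
The constant does not depend on $D$. By dominated convergence, the inequality extends to every bounded $f$ with $\pi(f\ne0)\le1/2$.

For general bounded $f$, let $m$ be a median of $f$ under $\pi$. Apply the inequality to $(f-m)_+$ and $(f-m)_-$, whose Dirichlet forms sum to at most $\mathcal E_{\rho,1}(f)$. Bounded functions are dense in $L^2(\rho)$, so $t_{\rm rel}(\rho,1)\le T'$. ∎

### A.2. Proofs of Theorem 1(b) and Theorem 2

Define $g(t)=(1\wedge e^{-t})(e^{t/2}-1)$. This function is continuous on $[-\infty,\infty]$. It increases from $-1$ to its maximum $1/4$ at $t=2\log2$, with slope at most $1/2$, and then decreases to $0$. Since $g(t)+g(-t)=-(1-e^{-|t|/2})^2$, we have
$$\psi(a):=-\mathbb Eg(aZ_1)=\tfrac12\mathbb E\big(1-e^{-a|Z_1|/2}\big)^2,\qquad0\le a\le\infty .$$
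The function $\psi$ is strictly increasing, and $\psi(a)\sim a^2/8$ as $a\to0$.

For a positive density $\rho$ and step size $s$, write $\Delta_x=\log\rho(x)-\log\rho(x+sZ)$.

**Lemma A.3 (Drift Implies a Gap).** *Let $\rho>0$ be integrable, and bounded above and away from zero on a ball $H$. Suppose $\mathbb Eg(\Delta_x)\le-\gamma<0$ for all $x\notin H$. Then*
$$t_{\rm rel}(\rho,s)\le C_H+\gamma^{-1}(1+\theta C_H),$$
*where $C_H=t_{\rm rel}(\rho1_H,s)<\infty$ and $\theta=1\wedge(\sup_{H^c}\rho/\inf_H\rho)$.*

*Proof.* The constant $C_H$ is finite because $q_s$ is bounded below on $H-H$. Write $\mathcal E=\mathcal E_{\rho,s}$ and $W=\rho^{-1/2}$. The elementary inequality
$$(f(x)-f(y))^2\ge f(x)^2\Big(1-\frac{W(y)}{W(x)}\Big)+f(y)^2\Big(1-\frac{W(x)}{W(y)}\Big)$$
gives $\mathcal E(f)\ge-\int f(x)^2\,\mathbb Eg(\Delta_x)\,\rho(x)\,dx$. In particular $\gamma\int_{H^c}f^2\rho\le\mathcal E(f1_{H^c})$.

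Write $\mathcal E=\mathcal E_H+\mathcal E'$, where $\mathcal E_H$ counts the pairs in $H\times H$. Subtract a constant from $f$ so that $\int_Hf^2\rho\le C_H\mathcal E_H(f)$. Then $\mathcal E'(f1_H)\le\theta C_H\mathcal E_H(f)$, and
$$\mathcal E(f1_{H^c})\le\Big(\sqrt{\mathcal E'(f)}+\sqrt{\theta C_H\mathcal E_H(f)}\Big)^2\le(1+\theta C_H)\,\mathcal E(f).$$
Add the bounds on $H$ and $H^c$. ∎

We use the following special case twice. Suppose that $s=1$, that the radius of $H$ depends only on $d$ and $\epsilon$, that $\rho=Q$ is constant on $H$, and that $\rho\le1$ off $H$. Then, for $T\ge T_0$ and $Q\ge Q_0(d,\epsilon)$,
$$\mathbb Eg(\Delta_x)\le-\frac{1+\epsilon}T\ \text{ for all }x\notin H\quad\Longrightarrow\quad t_{\rm rel}(\rho,1)\le T.\tag{A.6}$$

*Proof of Theorem 1(b).* Rescale so that $\sigma=1$, and let $k=(1+\epsilon)\sqrt{8/T}$.

**The posterior.** The function $\bar g(t)=g(t\wedge2\log2)$ is nondecreasing, $\frac12$-Lipschitz and at least $g$. It agrees with $g$ for $t\le2\log2$, so there is $a_0\le1$ with
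$$\mathbb E\bar g(aZ_1)\le-(1-\epsilon/4)\,a^2/8\qquad\text{for }0<a\le a_0.$$
Take $T_0$ so large that $k\le a_0$. Set $A=8d/\epsilon$, $r_1=A/a_0$ and, for $r\ge r_1$,
$$\Phi(r)=\int_{r_1}^r\max(k,A/t)\,dt\le kr+A\log(1/k).$$
Fix points $x,y$, and translate so that $y=0$. Let $H=\{|z|\le r_1\}$. Define $\rho=Q\ge e^{r_1}$ on $H$ and $\rho(z)=e^{-\Phi(|z|)}$ elsewhere.

For $z\notin H$, put $a=\Phi'(|z|)\in[k,a_0]$. Concavity of $\Phi$, together with $Q\ge e^{r_1}$, gives
$$\Delta_z\le a(|z+Z|-|z|)\le a\Big(\frac{z\cdot Z}{|z|}+\frac{|Z|^2}{2|z|}\Big).$$
Since $1/|z|\le a/A$,
$$\mathbb Eg(\Delta_z)\le\mathbb E\bar g(aZ_1)+\frac{a^2d}{4A}\le-\Big(1-\frac\epsilon2\Big)\frac{k^2}8\le-\frac{1+\epsilon}T .$$
By (A.6), $t_{\rm rel}(\rho,1)\le T$ for all large $Q$.

**The bottleneck.** Let $\rho_\beta=p^{1-\beta}\rho^\beta$. Take $Q$ so large that $H$ carries at least half of its mass. Testing with $1_H$ gives
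$$t_{\rm rel}(\rho_\beta,s)\ge\frac{\int_{H^c}\rho_\beta}{2\,\mathcal E_{\rho_\beta,s}(1_H)} .$$
As $\rho\le1$ off $H$ and $\Lambda\le\Lambda s\le1$,
$$\mathcal E_{\rho_\beta,s}(1_H)\le\int_H\mathbb E\,p(z+sZ)^{1-\beta}\,dz\le Cp(y)^{1-\beta}.$$
Let $r_2=\min(1/\beta,1/\Lambda)\ge1$. The ball of radius $2r_1r_2$ about $x$ has volume at least $r_2^d|H|$ outside $H$. On that part,
$$\rho_\beta\ge C^{-1}k^A\,p(x)^{1-\beta}e^{-\beta k|x-y|}.$$
Use $k\ge T^{-1/2}$ and take the supremum over $x,y$. ∎

*Proof of Theorem 2(a).* For every $\Lambda'>\Lambda$, the function $U(|y|)-U(|x|)-\Lambda'|x-y|$ is bounded above. The hypothesis says that $(1-\beta)\Lambda<\beta(1-\epsilon)\kappa$ for $\beta=n/N$. Hence $G((1-\epsilon)\kappa)<\infty$, and Theorem 1(a) applies. ∎

*Proof of Theorem 2(b).* Rescale so that $\sigma=1$.

**The posterior.** Let $j_1,j_2,\dots$ list each element of $S$ infinitely often. Let $H=\{|x|\le r_1\}$ and $R\ge\max(100,r_1)$, with $r_1$ and $R$ chosen below. Put $R_i=4^iR$ and define the *traps*
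$$A_i=\{x:\|x-R_ie_1\|_{\ell^1}<i\}.$$
If $S$ is empty there are no traps. The complement of $H$ and the traps is the *background*. Set
$$\rho=Q\ge1\ \text{ on }H,\qquad\rho=\delta_i\,p^{1-N/j_i}\ \text{ on }A_i,\qquad\rho(x)=e^{-|x|^2/2}\ \text{ on the background}.$$
Write $\rho_n=p^{1-n/N}\rho^{n/N}$ and $\rho_n^0(x)=p(x)^{1-n/N}e^{-n|x|^2/(2N)}$. Then
$$\rho_n=\delta_i^{n/N}p^{1-n/j_i}\quad\text{on }A_i.\tag{A.7}$$
Choose $\delta_i>0$ so small that, for all $1\le n\le N$,
$$\sup_{A_i}\rho_n\le e^{-R_i}\inf_{|y|\le2R_i}\rho_n^0(y).\tag{A.8}$$
In particular $\rho(x)\le e^{-|x|^2/2}$ off $H$, so $\rho$ is integrable. Take $\pi\propto\rho$. Below, $\Delta_x$ refers to $\rho_n$.

**Drift in the background.** For each background point $x$ with $|x|\ge1$ there is a ball $F_x\subset\{|z|\le3\}$ of radius $1/(4d)$ such that $x+F_x$ avoids the traps and $|x+z|\le|x|-1/2$ for $z\in F_x$. Indeed, if $x$ is farther than $3$ from every trap, centre $F_x$ at $-x/|x|$. Otherwise centre it at $-e_1\pm2e_2$, with the sign of $x_2$. Such a move increases the $\ell^1$ distance to the centre of the nearby trap, and it decreases $|x|$ as required because $|x/|x|-e_1|\le2/R$. This step uses $d\ge2$.

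Let $\Delta_x^0=\log\rho_n^0(x)-\log\rho_n^0(x+sZ)$. The radial derivative of $-\log\rho_n^0$ tends to infinity. Hence, as $|x|\to\infty$, we have $\mathbb E[g(\Delta_x^0)_+]\to0$, and $g(\Delta_x^0)\to-1$ uniformly on $\{sZ\in F_x\}$.

A proposal into $A_i$ has $\Delta_x\ge R_i\ge|x|/2$ if $|x|\le2R_i$, by (A.8). If $|x|>2R_i$, it has length at least $|x|/4$. Proposals into traps therefore contribute at most $e^{-|x|/4}+\mathbb P(s|Z|\ge|x|/4)$ to $\mathbb Eg(\Delta_x)$. Proposals into $H$ have vanishing probability. So along the background,
$$\limsup_{|x|\to\infty}\mathbb Eg(\Delta_x)<0.\tag{A.9}$$

When $n=N$ and $s=1$, proposals into $H$ have $\Delta_x\le\Delta_x^0\le0$, so they only help, and the remaining estimates depend only on $d$. We can thus fix $r_1=r_1(d)$ and $c_d>0$ so that, in this case, $\mathbb Eg(\Delta_x)\le-c_d$ on the whole background.

**Drift in the traps.** Let $x\in A_i$ and $j=j_i\ne n$. By (A.7), a proposal within $A_i$ has $\Delta_x$ equal to
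$$\Delta_x^1=(1-n/j)\big(U(|x+sZ|)-U(|x|)\big).$$
A proposal of length at most $R_i/2$ that leaves $A_i$ lands in the background, and has $\Delta_x\le-R_i$ by (A.8). Since $g\ge-1$, it follows that
$$\mathbb Eg(\Delta_x)\le\mathbb Eg(\Delta_x^1)+e^{-R_i/2}+2\,\mathbb P(s|Z|>R_i/2).$$
By bounded convergence, as $R_i\to\infty$ the right side tends, uniformly over $x\in A_i$, to
$$-\psi\big(|1-n/j|\,\Lambda s\big)<0.\tag{A.10}$$

**The full-data chain.** For $n=N$ and $s=1$, the argument of $\psi$ in (A.10) is $b_j\sqrt{8/T}>(1+\epsilon)\sqrt{8/T}$. So the limit is below $-(1+\epsilon)/T$ when $T\ge T_0$. For large $R$, the drift bound in (A.6) therefore holds on all traps. It holds on the background once $c_d\ge2/T_0$. Taking $Q\ge Q_0$ gives $t_{\rm rel}(\pi,1)\le T$.

**The interpolating chains.** If $n\notin S$, then (A.9) and (A.10) give uniformly negative drift outside a large ball, for any $s>0$. The density $\rho_n$ is locally bounded above and away from zero, so Lemma A.3 gives a spectral gap.

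If $n\in S$, then $\rho_n$ is constant on $A_i$ for infinitely many $i$. For any fixed increment law, the probability that a proposal from a uniform point of $A_i$ leaves $A_i$ tends to zero. Also $\pi^{(n)}(A_i)\to0$. Testing with $1_{A_i}$ shows that there is no gap. ∎

### A.3. Proof of Theorem 5

*(a)* Substitute $f=\phi\,e^{\beta V/2}$. The squared norm of $f$ in $L^2(e^{-\beta V}p)$ becomes $\int\phi^2dp$, and its Dirichlet form becomes
$$\mathcal D_\beta(\phi)=\frac12\iint\Big(\phi(x)e^{-\beta(V(y)-V(x))_+/2}-\phi(y)e^{-\beta(V(x)-V(y))_+/2}\Big)^2p(dx)L(x,dy).$$
For each pair $(x,y)$, at most one of the two exponentials depends on $\beta$, and it is $e^{-1}$-Lipschitz in $\log\beta$. By the triangle inequality and reversibility,
$$\big|\mathcal D_\beta(\phi)^{1/2}-\mathcal D_{\beta'}(\phi)^{1/2}\big|\le e^{-1}|\log(\beta/\beta')|\,\|\phi\|_{L^2(p)} .$$
The gap is the infimum, over two-dimensional subspaces of $L^2(p)$, of the maximum of $\mathcal D_\beta$ on the unit circle of the subspace. The claim follows.

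*(b)* Start with a state $o$ with $V(o)=0$. For every rational $u$ and integer $m\ge1$ with $mF(u)\le1$, add a separate path $\{1,\dots,m\}$ with
$$p(i)=\delta_{u,m}2^i,\qquad V(i)=i\,e^{-u}\log2 .$$
Choose the $\delta_{u,m}>0$ so that $p(o)\ge1/2$. From $i$, propose $i+1$ with probability $1/2$ and $i-1$ with probability $1/4$, where $0$ and $m+1$ both denote $o$. Proposals from $o$ are fixed by detailed balance, and all remaining probability is holding probability.

Every target gives $o$ mass at least $1/2$. Hence $\gamma(\beta)$ is within a factor $2$ of the infimum of the principal Dirichlet eigenvalues of the paths.

On a path, the chain moves up with probability $a=\frac12\,2^{-\beta e^{-u}}$ and down with probability $1/4$. If the top state were also left upward with probability $a$, the eigenvalue would be
$$\mu_m=\Big(\sqrt a-\frac12\Big)^2+\sqrt a\Big(1-\cos\frac{\pi}{m+1}\Big)\asymp\min(1,|\log\beta-u|)^2+m^{-2}.$$
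The actual upward exit probability is $1/2\ge a$. So the true eigenvalue lies between $\mu_m$ and $\mu_{m-1}$ for $m\ge2$, and it equals $3/4$ for $m=1$. In both cases it has the displayed order.

Since $1/m\ge F(u)$ and $F$ is $1$-Lipschitz with values in $[0,1]$, every path has eigenvalue at least $C^{-1}F(\log\beta)^2$. For the matching upper bound, let $u\to\log\beta$ and take $m=\lfloor1/F(u)\rfloor$, or $m$ arbitrarily large when $F(u)=0$. ∎
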